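\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hull}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Nested Optimality Conditions and Optimal Rates of\\ Geodesic Methods for Treespace Fr\'echet Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fr\'echet mean of phylogenetic trees is usually approximated by moving repeatedly along geodesics between trees already at hand. We study how many such steps are needed to reach accuracy $\eps$ in Billera--Holmes--Vogtmann treespace, as $\eps\to0$ with the data fixed. The worst case is governed by an integer $\nu$, the depth to which the nested optimality conditions of Skwerer, Provan and Marron hold with equality. We give one method that needs $O(\eps^{-(2-2^{1-\nu})}\log^3(1/\eps))$ steps on every data set of depth $\nu$, without knowing $\nu$. For each $\nu\ge1$ we construct three trees of depth $\nu$ on which every method confined to geodesic interpolation needs $\Omega(\eps^{-(2-2^{1-\nu})})$ steps. Almost every data set has depth zero, so $O(\log^3(1/\eps))$ steps almost always suffice, whether or not the mean is fully resolved. For the standard cyclic inductive mean, the worst-case exponent at depth $\nu\ge1$ is exactly $2-2^{-\nu}$. All constants depend on the data.
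\end{abstract}

\section{Introduction}\label{sec:intro}

The treespace of Billera, Holmes and Vogtmann \cite{BHV} has non-positive curvature, so every finite set of phylogenetic trees has a unique Fr\'echet mean. Geodesics in this space can be computed in polynomial time \cite{OP}, and the standard algorithms for the mean use nothing else: they move the current tree part of the way toward a data tree, and repeat \cite{Sturm,Bacak,MOP}. The general theory guarantees distance $\eps$ from the mean after $O(\eps^{-2})$ steps \cite{Sturm,LP14}. We know of no better bound for such methods on arbitrary data in treespace.

Skwerer, Provan and Marron \cite{SPM} proposed using derivatives instead. The mean is often an unresolved tree, where the Fr\'echet function has no gradient. They characterized optimality within an orthant by a nested sequence of conditions, in which one minimizes the directional derivative, then the directional derivative of that function, and so on.

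This paper shows that the same nested conditions determine what can be achieved \emph{without} derivatives. We call the number of levels at which they hold with equality the \emph{depth} $\nu$ of the data (Def.~\ref{def:depth}). For fixed data, as $\eps\to0$, the numbers of geodesic steps are as follows, up to logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccccc}
depth & $0$ & $1$ & $2$ & $3$ & $\nu$\\ \hline
Alg.~\ref{alg:main} & $\log^3(1/\eps)$ & $\eps^{-1}$ & $\eps^{-3/2}$ & $\eps^{-7/4}$ & $\eps^{-(2-2^{1-\nu})}$\\
cyclic inductive mean & $\eps^{-1}$ & $\eps^{-3/2}$ & $\eps^{-7/4}$ & $\eps^{-15/8}$ & $\eps^{-(2-2^{-\nu})}$
\end{tabular}
\end{center}
Each entry is an upper bound for every data set of that depth. For $\nu\ge1$, no method based on geodesic interpolation has a smaller worst-case exponent than the first row, and the second row is sharp for the inductive mean. Thus the exponent $2$ can be improved for every data set in treespace, and for almost every data set the cost drops to a power of $\log(1/\eps)$. Our constants depend on the data, so these are convergence rates and not polynomial running time bounds.

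Sec.~\ref{sec:background} reviews treespace, and Sec.~\ref{sec:discussion} discusses geodesic methods and earlier work. The theorems are stated in Sec.~\ref{sec:main} and the algorithm is given in Sec.~\ref{sec:method}. The upper bounds are proved in Sec.~\ref{sec:upper} and the lower bounds in Sec.~\ref{sec:lower}. Sec.~\ref{sec:conclusion} lists some open questions.

\section{Background}\label{sec:background}

\subsection{BHV treespace}
An \emph{edge} is a split of the label set $\{0,1,\dots,r\}$. We identify it with the side not containing $0$. Two edges are \emph{compatible} if they are nested or disjoint. A \emph{tree} $X$ assigns a length $X_e\ge0$ to each edge, so that the set $E_X$ of edges with positive length is pairwise compatible. A tree has at most $r-2$ interior edges, and leaf edges are compatible with all edges. We write $X_A$ for the vector of lengths of the edges in $A$, and $\norm{X}$ for the Euclidean norm of all the lengths.

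The trees with $E_X\subseteq E$, for a compatible set $E$, form a Euclidean orthant $\Or(E)$. Treespace $\T_r$ is the union of these orthants with the path metric $d$. It is a complete CAT(0) space \cite{BHV}. Let $\Gamma(X,Y;\lambda)$ be the point at fraction $\lambda\in[0,1]$ of the geodesic from $X$ to $Y$. We use three standard properties of CAT(0) spaces \cite{Sturm}.
\begin{itemize}
\item[(C1)] $d(\Gamma(X,Y;\lambda),\Gamma(X',Y';\lambda))\le(1-\lambda)d(X,X')+\lambda d(Y,Y')$.
\item[(C2)] $d(\Gamma(X,Y;\lambda),P)^2\le(1-\lambda)d(X,P)^2+\lambda d(Y,P)^2-\lambda(1-\lambda)d(X,Y)^2$.
\item[(C3)] In any quadrilateral, the sum of the squared diagonals is at most the sum of the squared sides.
\end{itemize}

\subsection{Geodesics}
For trees $X$ and $T$, let $Q$ be the set of edges of either tree that are compatible with all edges of the other. For $A\subseteq E_X\setminus Q$ and $B\subseteq E_T\setminus Q$ write $\norm{A}=\norm{X_A}$ and $\norm{B}=\norm{T_B}$. A \emph{support} is a sequence of pairs of nonempty sets $(A_1,B_1),(A_2,B_2),\dots$, where the $A_l$ partition $E_X\setminus Q$, the $B_l$ partition $E_T\setminus Q$, and:
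\begin{itemize}
\item[(P1)] $A_j$ is compatible with $B_l$ whenever $j>l$;
\item[(P2)] the ratios $\norm{A_l}/\norm{B_l}$ are nondecreasing in $l$;
\item[(P3)] if $A'\subseteq A_l$ is compatible with $B'\subseteq B_l$, then $\norm{A'}^2/\norm{A_l}^2+\norm{B'}^2/\norm{B_l}^2\le1$.
\end{itemize}
Here (P3) is written in the vertex cover form that terminates the algorithm of \cite{OP}. It implies that each edge of a pair is incompatible with some edge on the other side of that pair. Put $\ip{X}{T}=\frac12(\norm{X}^2+\norm{T}^2-d(X,T)^2)$.

\begin{thm}[Owen and Provan \cite{OP}]
A support exists. For any support,
\begin{equation}\label{eq:geo}
\Gamma(X,T;\lambda)_e=\begin{cases}
\bigl(1-\lambda-\lambda\norm{B_l}/\norm{A_l}\bigr)^+X_e & e\in A_l,\\
\bigl(\lambda-(1-\lambda)\norm{A_l}/\norm{B_l}\bigr)^+T_e & e\in B_l,\\
(1-\lambda)X_e+\lambda T_e & \text{otherwise},
\end{cases}
\end{equation}
and
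\begin{equation}\label{eq:ip}
\ip{X}{T}=\sum_{e\in Q}X_eT_e-\sum_l\norm{A_l}\norm{B_l}.
\end{equation}
\end{thm}

Consequently the trees that use only edges from a given set form a convex subspace, and an edge compatible with that whole set splits off as a Euclidean factor. Supports are unchanged when $X$ or $T$ is scaled, so $\ip{X}{T}$ is positively homogeneous in each argument.

\subsection{Sums of trees and the Fr\'echet function}
The following applies to any such subspace, and to its product with a Euclidean space. Let $X\oplus T$ be the midpoint of $2X$ and $2T$. Repeated sums are evaluated from left to right. By (C1), the map $X\mapsto X\oplus T$ is nonexpansive and moves points by at most $\norm{T}$. The function
\[
b(P)=-\ip{P}{T}=\norm{T}\lim_{s\to\infty}\bigl(d(P,sT)-s\norm{T}\bigr)
\]
is convex and $\norm{T}$-Lipschitz. Up to a constant, $2b(P)+d(P,X)^2$ equals $\frac12d(P,2X)^2+\frac12d(P,2T)^2$. It is therefore minimized at $X^+=X\oplus T$, and (C2) gives
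\begin{equation}\label{eq:prox}
d(P,X^+)^2\le d(P,X)^2-d(X^+,X)^2+2b(P)-2b(X^+)\qquad\text{for all }P.
\end{equation}
Expanding $(1-\lambda)d(P,X)^2+\lambda d(P,T)^2$ in the same way shows that $\Gamma(X,T;\lambda)=(1-\lambda)X\oplus\lambda T$.

Given data $T^1,\dots,T^n$, put $b_i=-\ip{\cdot}{T^i}$ and $G=\frac1n\sum_ib_i$. The \emph{Fr\'echet mean} $\bar T$ is the minimizer of
\[
F(X)=\sum_{i=1}^nd(X,T^i)^2=F(0)+n\bigl(\norm{X}^2+2G(X)\bigr).
\]
In particular, $\bar T=0$ exactly when $G\ge0$. From now on we use only edges that occur in the data. The resulting convex subspace contains $\bar T$.

\section{Problem Discussion}\label{sec:discussion}

A \emph{geodesic step} evaluates $\Gamma(X,Y;\lambda)$, where $\lambda\in[0,1]$ and $X,Y$ are data trees or results of earlier steps. A \emph{geodesic method} produces trees only by such steps. Its choices may be adaptive or random, and may use complete knowledge of the data. Let $\Hull_0=\{T^1,\dots,T^n\}$, and let $\Hull_{k+1}$ be the union of all geodesics between points of $\Hull_k$. Everything produced in $k$ steps, or in $k$ parallel rounds of steps, lies in $\Hull_k$.

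The split proximal point algorithms of \cite{Bacak} and \cite[Sec.~3]{SPM}, started at a data tree, are geodesic methods. So is the \emph{cyclic inductive mean}
\begin{equation}\label{eq:inductive}
X_1=T^1,\qquad X_k=\Gamma(X_{k-1},T^k;1/k),
\end{equation}
where superscripts are read modulo $n$. In any complete CAT(0) space it has error $O(k^{-1/2})$, by Lim and P\'alfia \cite{LP14}. Sturm \cite{Sturm} had proved the same order in mean square when the data are visited at random.

Slow convergence has motivated methods that work directly with edge lengths. These include the damped Newton method of \cite{SPM}, and the cutting plane approach of Goodwin, Lewis, L\'opez-Acedo and Nicolae \cite{GLLN}, which converges linearly in each cell but must search among cells. Our lower bounds do not apply to those methods. Geodesic methods for the smallest enclosing ball are analyzed in \cite{GL}. Oracle lower bounds for general convex functions on hyperbolic space, a different problem from ours, are proved in \cite{CB}.

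Several ingredients below have earlier sources. The separation of support pairs into local and non-local ones, and the nested conditions, come from \cite{SPM}. Related descriptions of tangent cones and derivatives are in \cite{BLO,LNH}. Contracting the data toward the current point and then applying an auxiliary mean is the construction behind the geometric power means of \cite{LP15}. Geometrically decreasing steps at a sharp minimum are classical \cite{Goffin}. Finally, our depth is analogous to the singularity degree of a linear matrix inequality \cite{JSturm}, which bounds the rate of alternating projections \cite{DLW}.

\section{Depth and Optimal Rate Theorems}\label{sec:main}

\subsection{The depth of the nested conditions}
For a compatible set $E$, let $\Lk(E)$ be the space of trees whose edges lie outside $E$ and are compatible with $E$. Let $T/E\in\Lk(E)$ be obtained from $T$ by keeping only such edges. Define
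\[
G_E(Y)=-\frac1n\sum_{i=1}^n\ip{Y}{T^i/E},\qquad Y\in\Lk(E).
\]
At any tree with edge set $E$, the directional derivative of $F$ in the perpendicular direction $Y$ is $2nG_E(Y)$; see Lem.~\ref{lem:local}. At the mean this derivative is nonnegative. If it vanishes in some direction, we pass to that direction and ask the same question again.

\begin{defn}\label{def:depth}
Let $E_0=E_{\bar T}$. If $G_{E_s}$ vanishes at some $Y\ne0$, choose such a $Y$ whose edge set is maximal under inclusion, and put $E_{s+1}=E_s\cup E_Y$. Otherwise stop. The \emph{depth} of the data is the least $\nu$ for which this process can stop at $E_\nu$.
\end{defn}

Every leaf edge of the data belongs to $E_0$, so $\nu\le r-2$. A fully resolved mean has depth zero, and so does an unresolved mean at which all perpendicular derivatives are positive.

\begin{prop}\label{prop:generic}
Fix the edge sets of $T^1,\dots,T^n$. The positive edge lengths giving depth zero form an open set of full Lebesgue measure, on which the edge set of $\bar T$ is locally constant.
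\end{prop}

Positive depth is thus exceptional, but it is met on every path of such data along which the topology of the mean changes.

\subsection{Rates}
Put
\[
\kappa_\nu=2-2^{1-\nu},\qquad\text{so that}\qquad \kappa_0=0,\quad\kappa_1=1,\quad\kappa_2=\tfrac32,\quad\kappa_3=\tfrac74,\ \dots
\]

\begin{thm}[Optimal rate of geodesic methods]\label{thm:main}\leavevmode
\begin{itemize}
\item[\rm(a)] For every data set of depth $\nu$ there are $C,\eps_0>0$ such that, for $0<\eps<\eps_0$, Alg.~\ref{alg:main} reports a tree within distance $\eps$ of $\bar T$ after at most $C\eps^{-\kappa_\nu}\log^3(1/\eps)$ geodesic steps. All its later reports are also within $\eps$.
\item[\rm(b)] For every $\nu\ge1$ and $r\ge60\nu$ there are three trees in $\T_r$, of depth $\nu$, and a constant $c>0$ such that
\[
d(X,\bar T)\ge c\,k^{-1/\kappa_\nu}\qquad\text{for all }k\ge1\text{ and all }X\in\Hull_k.
\]
\end{itemize}
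\end{thm}

\begin{thm}[Rate of the inductive mean]\label{thm:cyclic}\leavevmode
\begin{itemize}
\item[\rm(a)] For fixed data of depth $\nu\ge1$, the sequence \eqref{eq:inductive} satisfies $d(X_k,\bar T)=O(k^{-1/\kappa_{\nu+1}})$. For depth zero it satisfies $d(X_k,\bar T)=O(k^{-1}\log k)$.
\item[\rm(b)] For every $\nu\ge1$ there is an ordered list of $\nu+3$ trees in some $\T_r$, of depth $\nu$, for which $\limsup_k k^{1/\kappa_{\nu+1}}d(X_k,\bar T)>0$.
\end{itemize}
\end{thm}

\noindent Parts (a) and Prop.~\ref{prop:generic} are proved in Sec.~\ref{sec:upper}, and parts (b) in Sec.~\ref{sec:lower}. Together with $\nu\le r-2$ they give the following.

\begin{cor}
For almost every data set, $O(\log^3(1/\eps))$ geodesic steps suffice. For $r\ge60$, let $\kappa(r)$ be the infimum of the exponents $\kappa$ such that $O(\eps^{-\kappa})$ geodesic steps suffice for each fixed data set in $\T_r$. Then
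\[
2-2^{1-\lfloor r/60\rfloor}\le\kappa(r)\le2-2^{3-r}.
\]
\end{cor}

\section{A method attaining the optimal exponent}\label{sec:method}

Fix $\eps\in(0,\frac12)$ and put $J=\lceil2\log_2(1/\eps)\rceil$.

\subsection{An auxiliary mean}
Given trees $P^1,\dots,P^n$, a \emph{pass of weight} $\theta\in(0,1]$ updates a tree $Z$ by
\[
Z\leftarrow\Gamma\Bigl(Z,P^i;\frac{\theta}{n(1-\theta)+i\theta}\Bigr),\qquad i=1,\dots,n.
\]
Its result is $(1-\theta)Z\oplus\frac\theta nP^1\oplus\dots\oplus\frac\theta nP^n$. Let $M(P^1,\dots,P^n)$ be the result of passes of weights $\theta_j=(1-1/J)^j$ for $j=0,\dots,J^2$, starting from $P^1$.

In a Euclidean space $M$ is exactly the arithmetic mean. It commutes with scaling and acts separately on the factors of a product. Applying the square of (C1) at each step gives
\begin{equation}\label{eq:M}
d\bigl(M(P^1,\dots,P^n),M(Y^1,\dots,Y^n)\bigr)^2\le\frac1n\sum_id(P^i,Y^i)^2 .
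\end{equation}

\subsection{The iteration}
In general $M$ need not be an accurate Fr\'echet mean. It is accurate on the product of a Euclidean factor and a factor in which $G$ is positive away from the origin. The algorithm brings the data into such a region by contracting them toward the current tree.

\begin{alg}\label{alg:main}\leavevmode
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
\>\textbf{input:} $T^1,\dots,T^n$ and $\eps$; \ \textbf{initialize:} $X=T^1$\\
\>\textbf{for} each stage $K=1,2,4,\dots$ with $K\le\eps^{-2}$\\
\>\>\textbf{repeat} the following sweep $J$ times\\
\>\>\>\textbf{for} $t=K,\dots,2K-1$\\
\>\>\>\>$X\leftarrow M\bigl(\Gamma(X,T^1;\tfrac1{t+1}),\dots,\Gamma(X,T^n;\tfrac1{t+1})\bigr)$\\
\>\>\textbf{report} $X$
\end{tabbing}
\end{alg}

The schedule depends only on $n$ and $\eps$. The stages up to $K$ use $O(nKJ^3)$ geodesic steps.

\section{Differential analysis and upper bounds}\label{sec:upper}

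Constants $c,C>0$ may depend on the data and may change from line to line. They never depend on $\eps$.

\subsection{Rescaled iterations}
We treat two maps together:
\[
\Phi_{\rm cyc}(X)=X\oplus\tfrac1nT^1\oplus\dots\oplus\tfrac1nT^n,\qquad
\Phi_{\rm par}(X)=M(X\oplus T^1,\dots,X\oplus T^n).
\]
The inductive mean satisfies $tX_{nt}=\Phi_{\rm cyc}^t(0)$. A sweep of Alg.~\ref{alg:main} is the map $X\mapsto\Phi_{\rm par}^K(KX)/(2K)$.

Let $\Phi$ be either map. It is nonexpansive. One application of $\Phi$, called a \emph{cycle}, contains $n$ \emph{moves} $P\mapsto P\oplus\sigma T^i$, where $\sigma=1/n$ or $\sigma=1$ respectively. Write $X^i$ for the result of the $i$th move in the cycle that starts at $X$. All the $X^i$, and $\Phi(X)$, are within $D=\max_i\norm{T^i}$ of $X$.

Suppose two cycles are run side by side, and the $i$th move increases the squared distance between them by at most $\sigma a_i$. Then the whole cycle increases it by at most $\frac1n\sum_ia_i$. This follows by telescoping for $\Phi_{\rm cyc}$ and from \eqref{eq:M} for $\Phi_{\rm par}$. The same rule holds for squared norms, and within one factor of a product. For example, \eqref{eq:prox} with $P=0$ gives
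\begin{equation}\label{eq:energy}
\norm{\Phi(X)}^2\le\norm{X}^2-\frac2n\sum_ib_i(X^i)\le\norm{X}^2-2G(X)+2D^2 .
\end{equation}

\begin{lem}\label{lem:sharp}
Suppose $G(X)>0$ for all $X\neq0$. Then the orbit of $0$ under $\Phi_{\rm cyc}$ is bounded, and $\norm{M(T^1,\dots,T^n)}\le C\eps^2$ for all small $\eps$.
\end{lem}

\begin{proof}
By compactness, $G(X)\ge c\norm{X}$. By \eqref{eq:energy}, for a large $\Lambda$,
\[
\norm{X}\le\Lambda\quad\Longrightarrow\quad\norm{\Phi_{\rm cyc}(X)}\le\Lambda-c/2 .
\]
This proves the first claim. A pass of weight $\theta$ sends $Z$ to $\theta\,\Phi_{\rm cyc}((1-\theta)Z/\theta)$. If $J\ge2\Lambda/c$, then $(\Lambda-c/2)\theta_j\le\Lambda\theta_{j+1}$. Since $\theta_0=1$, induction gives $\norm{Z}\le(\Lambda-c/2)\theta_j$ after pass $j$. Finally, $\theta_{J^2}\le e^{-J}\le\eps^2$.
\end{proof}

\subsection{The tangent cone along a ray}
Let $u\ne0$ have edge set $E$. Trees near $u$ lie in the convex subspace $\Or(E)\times\Lk(E)$, where $X=(X_E,X/E)$. This subspace is also convex in the tangent cone $\K=\R^E\times\Lk(E)$.

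From a support for $u$ and $T^i$, define $\tau^i\in\R^E$ by
\[
\tau^i_e=-u_e\norm{B_l}/\norm{u_{A_l}}\quad(e\in A_l),\qquad\tau^i_e=T^i_e\quad\text{otherwise}.
\]
By \eqref{eq:geo}, $\tau^i-u$ is the $E$-part of the initial velocity of the geodesic, so it does not depend on the support. Put $\hat T^i=(\tau^i,T^i/E)\in\K$. A hat denotes an object defined in $\K$ from these data. Formula \eqref{eq:geo} also gives
\begin{equation}\label{eq:onray}
zu\oplus T^i=(zu+\tau^i,\;T^i/E)\qquad\text{for all large }z .
\end{equation}
As in \cite{SPM}, a support pair is called \emph{local} if $A_l\cap E=\emptyset$. The next lemma adds an exact remainder to the decomposition theorem of that paper.

\begin{lem}\label{lem:local}
There is a ball $U$ about $u$ such that, for $z>0$, $X\in zU$ and any support for $X$ and $T^i$,
\begin{equation}\label{eq:R}
R_i(X):=b_i(X)-\hat b_i(X)=\sum_{l\ \text{non-local}}\norm{A_l}\norm{B_l}(1-\cos\phi_l),
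\end{equation}
where $\phi_l$ is the angle between $X_{A_l}$ and $u_{A_l}$. In particular, $0\le R_i(X)\le C\,d(X,zu)^2/z$.
\end{lem}

\begin{proof}
By scaling, take $z=1$. Let the radius of $U$ be less than half the shortest edge of $u$. There are finitely many combinations of an edge set $E_X$ and a support. Shrink $U$ until every combination that occurs in $U$ also occurs along a sequence tending to $u$. Passing to the limit, (P2) holds at $u$, and so does (P3) for the non-local pairs.

By (P2) at $u$, the local pairs come first. By (P1), their sets $B_l$ are compatible with $E$. By (P3) at $u$, each edge of a non-local $B_l$ is incompatible with some edge of $A_l\cap E$. Hence the non-local pairs, with $A_l$ replaced by $A_l\cap E$, form a support for $u$ and $T^i$. Also, the edges of $T^i/E$ are those of the local $B_l$ together with edges of $Q$. By (P1) they are compatible with the non-local $A_l$. Hence the local pairs form a support for $X/E$ and $T^i/E$.

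Now $\hat b_i(X)=-\tau^i\cdot X_E-\ip{X/E}{T^i/E}$. Subtract this from $b_i(X)$ using \eqref{eq:ip}. The terms from $Q$ and from local pairs cancel, and \eqref{eq:R} remains.
\end{proof}

Put $\bar\tau=\frac1n\sum_i\tau^i$. The lemma gives $G(X)=-\bar\tau\cdot X_E+G_E(X/E)+O(d(X,u)^2)$. First-order optimality, for $F$ and for $G$ respectively, yields
\begin{align}
u=\bar T\quad&\Longrightarrow\quad\bar\tau=u\ \text{ and }\ G_E\ge0,\label{eq:opt1}\\
G\ge0,\ G(u)=0\quad&\Longrightarrow\quad\bar\tau=0\ \text{ and }\ G_E\ge0.\label{eq:opt2}
\end{align}
Since $(T/E)/E'=T/(E\cup E')$, it follows that $G_{E_s}\ge0$ at every level of Def.~\ref{def:depth}.

We next compare a true move $X^+=X\oplus\sigma T^i$ with a tangent move $P^+=P\oplus\sigma\hat T^i$, when all four points lie in $zU$. Apply \eqref{eq:prox} to the first move with test point $P^+$, and to the second with test point $X^+$. Add the two inequalities and apply (C3) to the quadrilateral $X,X^+,P^+,P$. The result is
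\begin{equation}\label{eq:compare}
d(X^+,P^+)^2\le d(X,P)^2+2\sigma\bigl(R_i(P^+)-R_i(X^+)\bigr).
\end{equation}

\subsection{Behavior near a degenerate direction}
In this subsection assume that $G\ge0$, and that $E\neq\emptyset$ is maximal among the edge sets of zeros of $G$. The zeros with edge set $E$ form a convex cone. Let $W\subseteq\R^E$ be its linear span. Write
\[
\K=W\times\K',\qquad\K'=W^\perp\times\Lk(E),\qquad X=(w(X),y(X)).
\]
For $y\in\K'$, $G_E(y)$ means $G_E$ of the component of $y$ in $\Lk(E)$.

\begin{lem}\label{lem:zero}
There are a zero $u$ of $G$ with edge set $E$, a ball $U$ about $u$ as in Lem.~\ref{lem:local}, and constants $c,C>0$ such that the following hold for all large $z$.
\begin{itemize}
\item[\rm(i)] If $X\in zU$, then $R_i(X)\le C\norm{y(X)}^2/z$.
\item[\rm(ii)] If $X\in zU$, then $w(X\oplus\sigma T^i)-w(X)$ is within $C\norm{y(X)}^2/z^2$ of the projection of $\sigma\tau^i$ on $W$.
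\item[\rm(iii)] If $X^1,\dots,X^n\in zU$ and $y\in\K'$ satisfy $d(y(X^i),y)\le c\norm{y}$ for all $i$, then
\[
G_E(y)\ge c\norm{y}\qquad\text{or}\qquad\sum_iR_i(X^i)\ge c\norm{y}^2/z .
\]
\end{itemize}
\end{lem}

\begin{proof}
Start with a point $u_0$ in the relative interior of the cone. By maximality of $E$, the zeros of $G$ near $u_0$ are exactly the points of $W$. Apply Lem.~\ref{lem:local} and \eqref{eq:opt2} at $u_0$. At each nearby point of $W$ all the $R_i$ vanish, and hence so do all the angles $\phi_l$. The vectors $\tau^i$ are therefore the same at all these points.

Consider the finitely many linear equations $w_e/\tau^i_e=w_{f}/\tau^i_{f}$, where $\tau^i_e,\tau^i_f<0$. Choose $u\in W$ near $u_0$ so that any of them that holds at $u$ holds on all of $W$. Take $U$ from Lem.~\ref{lem:local} at $u$. For a non-local pair of a support occurring in $U$, the ratio $\norm{u_{A_l}}/\norm{B_l}$ equals $-u_e/\tau^i_e$ for each $e\in A_l\cap E$. This has two consequences.
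\begin{itemize}
\item[(A)] For every $w\in W$, the vector $w_{A_l}$ is a multiple of $u_{A_l}$.
\item[(B)] Two non-local pairs of the support with equal ratios at $u$ have equal ratios at all $w\in W$ near $u$.
\end{itemize}

By (A), $\phi_l\le C\norm{y(X)}/z$, which gives (i).

For (ii), let $v\in W$ be a unit vector. By (A), $v_{A_l}=s_lu_{A_l}/\norm{u_{A_l}}$ with $|s_l|\le1$. For large $z$, every non-local pair has $\norm{A_l}>\norm{B_l}$. By \eqref{eq:geo}, the move then subtracts $\sigma\norm{B_l}X_{A_l}/\norm{A_l}$ from $X_{A_l}$. Hence
\[
v\cdot\bigl((X\oplus\sigma T^i)_E-X_E-\sigma\tau^i\bigr)=\sigma\sum_{l\ \text{non-local}}s_l\norm{B_l}(1-\cos\phi_l),
\]
which gives (ii).

Statement (iii) is invariant under scaling, so take $z=1$. Suppose it fails for every $c$ and every smaller ball. Then there are sequences $X^i\to u$ and $y\to0$, $y\ne0$, and a unit vector $v\in\K'$, with
\[
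y(X^i)/\norm{y}\to v,\qquad G_E(v)=0,\qquad R_i(X^i)=o(\norm{y}^2)\qquad\text{for all }i.
\]
Passing to a subsequence, each $X^i$ has a fixed edge set and a fixed support to $T^i$. By \eqref{eq:R} and (A), for each non-local pair we have $v_{A_l}=s_lu_{A_l}/\norm{u_{A_l}}$ for some real $s_l$.

We claim that this support is valid at $u+tv$ for small $t>0$, once edges of length zero and pairs with vanishing $A_l$ are discarded. For local pairs, (P2) and (P3) follow by scaling and taking the limit. The discarded pairs come first, so by (P1) their sets $B_l$ join $Q$. For non-local pairs, (P3) holds because $(u+tv)_{A_l}$ is proportional to $u_{A_l}$. Strict inequalities in (P2) at $u$ persist for small $t$. It remains to consider non-local pairs $l<l'$ that are tied at $u$. The ratio of pair $l$ at $X^i$ is its ratio at $w(X^i)$ plus $\norm{y}s_l/\norm{B_l}+o(\norm{y})$. So (B), and (P2) at $X^i$, give $s_l/\norm{B_l}\le s_{l'}/\norm{B_{l'}}$. This is (P2) at $u+tv$, and the claim is proved.

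All the angles $\phi_l$ vanish at $u+tv$, so $G(u+tv)=tG_E(v)=0$. Thus $u+tv\in W$, which is impossible for a unit vector $v\in\K'$.
\end{proof}

Part (iii) is a restoring force that keeps orbits close to $W$, and (ii) says that such orbits drift slowly along $W$. Balancing the two gives the main estimate.

\begin{lem}\label{lem:lift}
Let $0\le\beta<\frac12$ and $N\le\infty$. Suppose that, for the data $T^i/E$, the orbit of $0$ in $\Lk(E)$ has norm at most $C_1t^\beta$ after $t$ cycles, for $1\le t\le N$. Then
\[
\norm{\Phi^t(0)}\le C\,t^{1/(3-2\beta)}\qquad(1\le t\le N),
\]
where $C$ depends only on $C_1$, $\beta$ and the data.
\end{lem}

\begin{proof}
Take $u$, $U$ and $c$ from Lem.~\ref{lem:zero}, and let $2a$ be the radius of $U$. Let $z\le N$ be a large integer and put $\rho=z^\beta$. Call $X$ \emph{good} if $d(X,zu)\le az$. Let $p_j$ be the component in $\K'$ of $\hat\Phi^j(0)$. Since $\bar\tau=0$, its Euclidean part vanishes. Hence $\norm{p_j}\le C_1\rho$ for $j\le z$.

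\emph{One cycle.} Let $X$ be good and $j<z$, and write $y=y(X)$ and $y^+=y(\Phi(X))$. We claim that
\begin{align}
d(y^+,p_{j+1})^2&\le d(y,p_j)^2+C_2\rho^2/z-\frac2n\sum_iR_i(X^i),\label{eq:a}\\
\norm{y^+}^2&\le\norm{y}^2-2G_E(y)+C_2,\label{eq:b}\\
\norm{w(\Phi(X))-w(X)}&\le C_2(1+\norm{y})^2/z^2.\label{eq:c}
\end{align}
For large $z$, all the points used below lie in $zU$. Consider one move, from $Z$ to $X^i$.

For \eqref{eq:a}, apply \eqref{eq:compare} to the point $P$ that has $w(P)=w(Z)$ and whose component in $\K'$ is the input of the corresponding move in the cycle from $p_j$ to $p_{j+1}$. Discard the $W$-component on the left, and bound $R_i(P^+)$ by (i).

For \eqref{eq:b}, apply \eqref{eq:prox} with $P=(w(X^i),0)$. Here $R_i(P)=0$ by (i), and $d(P,Z)^2\le\norm{y(Z)}^2+d(X^i,Z)^2$. Therefore $\norm{y(X^i)}^2\le\norm{y(Z)}^2-2\sigma\hat b_i(0,y(X^i))$. The functions $\hat b_i(0,\cdot)$ are Lipschitz and their average is $G_E$, so \eqref{eq:b} follows.

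Inequality \eqref{eq:c} follows from (ii) and $\bar\tau=0$.

\emph{A block of $z$ cycles.} Fix a large constant $\Lambda$, and then take $z$ large. Let $y_0,y_1,\dots$ be the components in $\K'$ of an orbit, followed for at most $z$ cycles, each of which starts at a good point. Assume $\norm{y_0}\le\Lambda\rho$, and put $e_j=d(y_j,p_j)^2$. By \eqref{eq:a}, $e_j\le(\Lambda^2+C_2)\rho^2$. Hence $\norm{y_j}\le2\Lambda\rho$ throughout.

We claim that $\norm{y_z}\le\Lambda\rho$ if all $z$ cycles are completed. Suppose not. Then $e_z>(\Lambda-C_1)^2\rho^2$, and \eqref{eq:a} gives $e_j\ge e_z-C_2\rho^2$ for all $j$. Hence $\norm{y_j}\ge\Lambda\rho/2\ge D/c$, so (iii) applies in every cycle. Summing \eqref{eq:b} gives $2\sum_{j<z}G_E(y_j)\le\Lambda^2\rho^2+C_2z$. Since $G_E\ge0$, the first alternative of (iii) holds in at most
\[
\frac{\Lambda^2\rho^2+C_2z}{c\Lambda\rho}\le\frac z2
\]
cycles. In all the other cycles $\sum_iR_i(X^i)\ge c\Lambda^2\rho^2/(4z)$. Summing \eqref{eq:a} now gives
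\[
e_z\le\Bigl(\Lambda^2\bigl(1-\tfrac{c}{4n}\bigr)+C_2\Bigr)\rho^2<(\Lambda-C_1)^2\rho^2,
\]
a contradiction.

\emph{Many blocks.} Start an orbit at $zu$. By induction over blocks, $\norm{y}\le2\Lambda\rho$ up to and including the first point that is not good. Until then, \eqref{eq:c} gives
\[
d(\Phi^t(zu),zu)\le2\Lambda\rho+Ct\rho^2/z^2 .
\]
So there is $c'>0$ such that the orbit stays good for all $t\le c'z^{3-2\beta}$. For these $t$, nonexpansiveness gives $\norm{\Phi^t(0)}\le(2\norm{u}+a)z$. For large $t\le N$, choose $z=\lceil(t/c')^{1/(3-2\beta)}\rceil$, which is at most $t$. For bounded $t$, use $\norm{\Phi^t(0)}\le tD$.
\end{proof}

\subsection{Returning to the mean}
We now drop the assumption $G\ge0$.

\begin{lem}\label{lem:mean}
Let $0\le\beta<\frac12$. Suppose that, for the data $T^i/E_0$, the orbit of $0$ has norm at most $C_1t^\beta$ for $1\le t\le N$. Then
\[
d\bigl(\Phi^j(K\bar T),(K+j)\bar T\bigr)\le CK^\beta\qquad(1\le j\le K\le N).
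\]
\end{lem}

\begin{proof}
This is immediate if $\bar T=0$ or if $K$ is bounded. Otherwise use the tangent cone at $u=\bar T$. By \eqref{eq:opt1}, the point $P_j=\hat\Phi^j(K\bar T)$ has Euclidean part $(K+j)\bar T$. Its other part has norm at most $C_1K^\beta$. Put $e_j=d(\Phi^j(K\bar T),P_j)^2$. By \eqref{eq:compare} and Lem.~\ref{lem:local}, we have $e_{j+1}\le e_j+CK^{2\beta-1}$ provided that both cycles stay in $(K+j)U$. For large $K$, induction on $j$ shows that they do, and that $e_j\le CK^{2\beta}$.
\end{proof}

Fix a chain $E_0\subset\dots\subset E_\nu$ as in Def.~\ref{def:depth}. Define $\beta_0=0$ and $\beta_{j+1}=1/(3-2\beta_j)$. Then
\[
\beta_j=\frac{2^j-1}{2^{j+1}-1}=1-\frac1{\kappa_{j+1}}<\frac12 .
\]

\begin{proof}[Proof of Thm.~\ref{thm:cyclic}(a)]
Let $\Phi=\Phi_{\rm cyc}$. By Lem.~\ref{lem:sharp}, the orbit of $0$ in $\Lk(E_\nu)$ is bounded. Apply Lem.~\ref{lem:lift} in $\Lk(E_{\nu-1}),\dots,\Lk(E_0)$ in turn. This shows that the orbit in $\Lk(E_0)$ has norm $O(t^{\beta_\nu})$.

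Put $\Delta_t=d(\Phi^t(0),t\bar T)$. By nonexpansiveness and Lem.~\ref{lem:mean}, $\Delta_{K+j}\le\Delta_K+CK^{\beta_\nu}$ for $j\le K$. Summing over powers of two gives $\Delta_t=O(t^{\beta_\nu})$ if $\nu\ge1$, and $\Delta_t=O(\log t)$ if $\nu=0$. Finally, $d(X_{nt},\bar T)=\Delta_t/t$, and the next $n$ steps move the iterate by $O(1/t)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(a)]
Let $\Phi=\Phi_{\rm par}$ and $N=\eps^{-2}$. Let $\eta_K=d(\Phi^K(K\bar T),2K\bar T)/(2K)$ be the distance by which a sweep moves $\bar T$.

Suppose $\nu=0$. By \eqref{eq:onray} and \eqref{eq:opt1}, for $t$ larger than a constant,
\[
\Phi(t\bar T)=\bigl((t+1)\bar T,\;M(T^1/E_0,\dots,T^n/E_0)\bigr).
\]
This also holds when $\bar T=0$. By Lem.~\ref{lem:sharp} and nonexpansiveness, $\eta_K\le C\eps^2$ for all $K$ larger than a constant.

Suppose $\nu\ge1$. In $\Lk(E_{\nu-1})$, let $u$ be a zero of $G_{E_{\nu-1}}$ with edge set $E_\nu\setminus E_{\nu-1}$, and fix a large $z$. By \eqref{eq:onray}, \eqref{eq:opt2} and Lem.~\ref{lem:sharp}, one cycle for the data $T^i/E_{\nu-1}$ moves $zu$ by at most $C\eps^2$. The orbit of $0$ in that space therefore has norm at most $2z\norm{u}+Ct\eps^2$, which is bounded for $t\le N$. So only $\nu-1$ applications of Lem.~\ref{lem:lift} are needed. Lem.~\ref{lem:mean} then gives $\eta_K\le CK^{\beta_{\nu-1}-1}=CK^{-1/\kappa_\nu}$ for $K\le N$.

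A sweep contracts distances by a factor of two. Since balls are convex, all iterates lie within $\Delta=\max_id(T^i,\bar T)$ of $\bar T$. The tree reported at stage $K$ is therefore within $2^{-J}\Delta+2\eta_K\le\eps^2\Delta+2\eta_K$ of $\bar T$. For small $\eps$, this is at most $\eps$ at every stage with $K\ge C\eps^{-\kappa_\nu}$. Such a stage exists because $\kappa_\nu<2$. The first one ends after $O(\eps^{-\kappa_\nu}J^3)$ steps.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:generic}]
For each $E$ with $\Lk(E)\ne\{0\}$, let $m_E$ be the minimum of $G_E$ on the unit sphere. It is a continuous semialgebraic function of the data. Suppose $m_E=0$, attained at $Y$. Any edge of $Y$ belongs to some $T^i/E$. By \eqref{eq:ip}, lengthening it in $T^i$ makes $G_E(Y)$ negative. So the semialgebraic set $\{m_E=0\}$ has empty interior, and hence measure zero. All data of positive depth lie in one of these finitely many sets.

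Now perturb data of depth zero slightly, keeping $E_0$ fixed. Then $G_{E_0}$ stays positive away from $0$, and the minimizer $u$ of $F$ on $\Or(E_0)$ keeps the edge set $E_0$. If $E_0=\emptyset$, the mean is still $0$. Otherwise $\bar\tau=u$, and Lem.~\ref{lem:local} shows that $u$ is a local minimizer of $F$. By convexity it is the mean.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We describe examples by their incompatibility graphs. Any finite graph without isolated vertices can be realized in treespace, as follows. Take one label for each vertex and each arc, in addition to $0$. To a vertex assign the split consisting of that vertex and its incident arcs. Adjacent vertices give sets that overlap and are not nested, while non-adjacent vertices give disjoint sets. Unused labels may be added freely.

Write $e\sim f$ if $e$ and $f$ are incompatible.

\subsection{Two convexity lemmas}

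\begin{lem}\label{lem:dom}
Suppose every edge incompatible with $e$ is also incompatible with $f$. Then the set $\{X:X_e\ge X_f\}$ is convex.
\end{lem}

\begin{proof}
Let $X$ and $T$ lie in the set. Formula \eqref{eq:geo} writes each length on the geodesic as a nonnegative multiple of its length in $X$ plus a nonnegative multiple of its length in $T$. By symmetry, it suffices to show that the first multiplier is at least as large for $e$ as for $f$ when $X_f>0$. This is clear if $e\in Q$. If $e\in A_l$, then $e$ is incompatible with an edge of $B_l$, and hence so is $f$. By (P1), $f\in A_j$ for some $j\le l$. Now apply (P2).
\end{proof}

\begin{lem}\label{lem:concave}
Let $S$ be a compatible set of edges. Let the numbers $g_e\ge0$ satisfy $g_f^2\ge\sum_{e\in S,\,e\sim f}g_e^2$ for every $f\notin S$. Then $\sum_{e\in S}g_eX_e-\sum_{f\notin S}g_fX_f$ is concave along geodesics.
\end{lem}

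\begin{proof}
Along the geodesic from $X$ to $T$ the function is piecewise affine. Consider a pair $(A,B)$ of the support. Put $\xi_e=X_e/\norm{A}$ for $e\in A$ and $\xi_e=T_e/\norm{B}$ for $e\in B$. By \eqref{eq:geo}, at the breakpoint of this pair the slope of each of its edges $e$ increases by $(\norm{A}+\norm{B})\xi_e$.

By (P3) and the max-flow min-cut theorem, there are numbers $\pi_{ef}=\pi_{fe}\ge0$ on the incompatible pairs in $A\cup B$ with $\sum_f\pi_{ef}=\xi_e^2$. No such pair lies within $S$. Summing over $A\cup B$ and using Cauchy--Schwarz,
\[
\sum_{e\in S}g_e\xi_e\le\sum_{f\notin S}\ \sum_{e\in S,\,e\sim f}g_e\sqrt{\pi_{ef}}\le\sum_{f\notin S}g_f\xi_f .
\]
Thus the slope of the function never increases.
\end{proof}

\subsection{Three trees of depth $\nu$}
Let $m=3\nu$. For $l=1,\dots,m$, \emph{group} $l$ consists of four edges $p_l,q_l,\bar p_l,\bar q_l$. Groups $3s-2$, $3s-1$ and $3s$ form \emph{block} $s$, and $s(l)=\lceil l/3\rceil$. For $l>3$, let $\omega(l)$ be the group in block $s(l)-1$ with $\omega(l)\equiv l-1\pmod3$. Thus $\omega$ maps each block $s\ge2$ bijectively to the preceding block.

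The data are three trees $T^i$, with $i$ read modulo $3$. For every $l$,
\[
\bar p_l,\ q_l\ \text{ have length $1$ in }T^l,\qquad p_l,\ \bar q_l\ \text{ have length $1$ in }T^{l-1}.
\]
A leaf edge $e_0$ has length $1$ in $T^1$ and $T^2$. All other lengths are zero. In particular, $T^l$ has no edge in group $\omega(l)$. The incompatibilities are:
\begin{itemize}
\item[(I1)] $p_l\sim\bar p_l$ and $q_l\sim\bar q_l$;
\item[(I2)] $\bar p_l\sim p_{\omega(l)}$ and $\bar p_l\sim q_{\omega(l)}$ for $l>3$;
\item[(I3)] any two barred edges that belong to different trees and to equal or consecutive blocks.
\end{itemize}
Each $T^i$ is a valid tree, and $\bar p_l$ is incompatible with all of group $\omega(l)$. The graph has $12\nu$ vertices and at most $48\nu$ arcs, so it is realized in $\T_r$ for $r\ge60\nu$.

\begin{lem}\label{lem:example}
The mean has the single edge $e_0$, with length $2/3$. The depth is at most $\nu$.
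\end{lem}

\begin{proof}
The edge $e_0$ is a Euclidean factor, so we may set it aside. Define $\iota(X)\in\R^{2m}$ by the coordinates $X_{p_l}-X_{\bar p_l}$ and $X_{q_l}-X_{\bar q_l}$. By (I1), the map $\iota$ is injective, preserves norms, and is isometric on each orthant. It is therefore $1$-Lipschitz, so $\ip{X}{T^i}\le\iota(X)\cdot\iota(T^i)$. Since $\sum_i\iota(T^i)=0$, we get $G\ge0$. This identifies the mean.

If $G(X)=0$, then $\iota$ maps each geodesic from $X$ to $T^i$ onto a straight segment. Suppose $X$ had an edge in group $\omega(l)$. Close to $T^l$ on this segment, both that edge and $\bar p_l$ would have positive length, which is impossible. So zeros of $G$ use only block $\nu$.

By \eqref{eq:ip}, the tree formed by the six unbarred edges of block $\nu$, with unit lengths, is a zero. Its edge set $E$ is maximal by (I1). The data $T^i/E$ are the same construction with $\nu-1$ blocks, so induction completes the proof.
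\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(b)]
We build a chain of linear functions of the edge lengths, each larger on the data than on the mean. Along a geodesic, each function fails to be concave at no more than one point, and there it agrees with the next function down the chain. Only the last two functions can lose anything, and their loss is very small. In this proof the name of an edge also denotes its length.

\emph{Step 1: inequalities on the hull.} By \eqref{eq:geo}, all lengths on $\Hull_k$ are at most $1$. The edges incompatible with an unbarred edge of block $s$ are barred edges of other trees in blocks $s$ and $s+1$. Hence (I3) and Lem.~\ref{lem:dom} show that
\[
q_l\ge\bar p_l,\qquad p_l\ge\bar q_l,\qquad q_{l-1}\ge\bar q_l
\]
on every $\Hull_k$, because these hold with equality on the data. Put
\[
h_l=(p_l-\bar q_l)+(q_l-\bar p_l),\qquad H_s=h_{3s-2}+h_{3s-1}+h_{3s}.
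\]
On $\Hull_k$, both terms of $h_l$ are nonnegative, and
\begin{equation}\label{eq:link}
p_l-\bar p_{l-1}=(p_l-\bar q_l)+(\bar q_l-q_{l-1})+(q_{l-1}-\bar p_{l-1})\le h_l+h_{l-1}.
\end{equation}

\emph{Step 2: the functions.} Let $\eps>0$ be small and put $\eta=\eps/(10\nu)$. Define $u_s=(\eta/2)^{1-2^{s-\nu}}$ for $1\le s\le\nu$. Then $u_\nu=1$ and $2u_{s-1}^2/u_s=\eta$. For small $\eps$, every $u_s$ is at least $6\eps$. Define
\begin{align*}
\Psi_m&=H_\nu+\eps(e_0+\bar p_m)-\eta\sum_{j=1}^m\bar p_j,\\
\Psi_{l-1}&=\Psi_l+\eps(\bar p_{l-1}-p_l)+u_{s(l)-1}h_{\omega(l)}\qquad(l=m,\dots,2),
\end{align*}
where the last term is omitted for $l\le3$. Every $\Psi_l$ equals $0.9\eps$ at each data tree.

We claim that $\Psi_l-\eps\bar p_l$ is concave. Explicitly,
\[
\Psi_l-\eps\bar p_l=\sum_{j\in I_l}u_{s(j)}h_j+\eps e_0-\eps\sum_{j>l}(p_j-\bar p_j)-\eta\sum_j\bar p_j,
\]
where $I_l$ consists of block $\nu$ and the groups $\omega(j)$ with $j>\max(l,3)$. It contains every $j\ge l$. Apply Lem.~\ref{lem:concave} with $S$ the set of unbarred edges. All the $g_e$ are nonnegative, with $g_{\bar q_j}=g_{q_j}$ and $g_{\bar p_j}=g_{p_j}+\eta$. So the hypothesis needs checking only for $\bar p_j$ with $\omega(j)\in I_l$. In that case $j>l$. With $s=s(j)$ we have $g_{p_j}=u_s-\eps\ge u_s/2$, and
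\[
\sqrt{g_{p_j}^2+2u_{s-1}^2}\le g_{p_j}+2u_{s-1}^2/u_s=g_{\bar p_j}.
\]
This proves the claim.

\emph{Step 3: no loss for $l\ge3$.} Take a geodesic between two points of $\Hull_k$. Suppose that all the $\Psi_l$ are at least $\mu$ at both ends, where $\mu\le\eps$. Let $\mu_l$ be the minimum of $\Psi_l$ on the geodesic.

If $\bar p_l$ is affine on the geodesic, then $\Psi_l$ is concave there and $\mu_l\ge\mu$. Otherwise $\bar p_l$ has a single breakpoint, and $\Psi_l$ is concave on each side of it. Since $\bar p_l$ is positive on one side, every edge incompatible with it vanishes at the breakpoint. For $l\ge2$ these edges include $p_l$ and $\bar p_{l-1}$, and for $l>3$ they include group $\omega(l)$. So $\Psi_l=\Psi_{l-1}$ at the breakpoint. In either case,
\[
\mu_l\ge\min(\mu,\mu_{l-1})\qquad(l\ge2).
\]
The edges $\bar p_1,\bar p_2,\bar p_3$ are pairwise incompatible, so one of them is absent from both ends. Its function $\Psi_l$ is concave on the whole geodesic. It follows that $\mu_l\ge\mu$ for all $l\ge3$.

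\emph{Step 4: a small loss for $l=1,2$.} Put $V_s=\Psi_{3s}-2\eps H_s$. By \eqref{eq:link}, at any point of the geodesic,
\begin{equation}\label{eq:V}
\Psi_1,\Psi_2\ge V_1,\qquad V_{s}\ge V_{s+1}+(u_{s}-3\eps)H_{s}\ge V_{s+1}+\tfrac12u_sH_s\quad(s<\nu).
\end{equation}
Define $\delta_\nu=2\eps$ and $\delta_s=4\eps\delta_{s+1}/u_s$. We show by downward induction that $V_s\ge\mu-2\eps\delta_s$. If $H_s\le\delta_s$, this follows from Step~3. If $H_\nu>\delta_\nu$, then $V_\nu\ge(1-2\eps)H_\nu-0.3\eps\ge\eps\ge\mu$. If $s<\nu$ and $H_s>\delta_s$, then \eqref{eq:V} gives $V_s\ge\mu-2\eps\delta_{s+1}+u_s\delta_s/2=\mu$.

Hence every $\Psi_l$ is at least $\mu-2\eps\delta_1$ on the geodesic. Here
\[
\delta_1=2\eps\prod_{s=1}^{\nu-1}\frac{4\eps}{u_s}=C_\nu\,\eps^{1+\frac12+\dots+2^{1-\nu}}=C_\nu\,\eps^{\kappa_\nu},
\]
where $C_\nu$ depends only on $\nu$.

\emph{Step 5: conclusion.} By induction on $k$, every $\Psi_l$ is at least $0.9\eps-2k\eps\delta_1$ on $\Hull_k$. For large $k$, choose $\eps$ so that $20k\delta_1=1$. Then $\Psi_m\ge0.8\eps$ on $\Hull_k$, whereas $\Psi_m(\bar T)=2\eps/3$. The coefficient vector of $\Psi_m$ has norm at most $4$, so $\Psi_m$ is $4$-Lipschitz. Therefore
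\[
d(X,\bar T)\ge\eps/30=\tfrac1{30}(20C_\nu k)^{-1/\kappa_\nu}\qquad(X\in\Hull_k).
\]
The sets $\Hull_k$ increase with $k$, so a smaller constant covers all $k\ge1$. The depth is at most $\nu$ by Lem.~\ref{lem:example}. A smaller depth would contradict part (a).
\end{proof}

\subsection{Sharpness for the inductive mean}

\begin{proof}[Proof of Thm.~\ref{thm:cyclic}(b)]
Take pairwise compatible edges $a_0,\dots,a_\nu$ and pairwise incompatible edges $f_0',f_0,f_1,\dots,f_\nu$. The other incompatibilities are $f_0,f_0'\sim a_0$, and $f_l\sim a_{l-1},a_l$ for $l\ge1$. Again the name of an edge also denotes its length. The first tree has $a_0=3$ and $a_1=\dots=a_\nu=1$. The remaining trees have one edge each. In order, these are $f_\nu,\dots,f_1$ with length $1$, and then $f_0$ and $f_0'$ with length $2$.

A tree $X$ has at most one $f$-edge. Let $x\ge0$ be its length. By \eqref{eq:ip},
\[
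nG(X)\ge a_0+\sum_{l=1}^\nu\Bigl(\sqrt{a_{l-1}^2+a_l^2}-a_l\Bigr)+(\sqrt2-1)x,
\]
with equality when $x=0$. Thus $\bar T=0$, and the zeros of $G$ form the ray of $a_\nu$. Passing to $\Lk(\{a_\nu\})$ gives the same example for $\nu-1$, together with a zero tree. For $\nu=0$ the right side vanishes only at the origin. So the depth is $\nu$.

The points $S_k=kX_k$ satisfy $S_k=S_{k-1}\oplus T^k$. By \eqref{eq:geo} and induction, each cycle proceeds as follows. It starts with no edge $f_l$ for $l\ge1$, and with $f_0,f_0'\le2$. After the first tree is added, there is no $f$-edge and every $a_l$ is at least $1$. Adding $f_l$, for $l=\nu,\dots,1$, then shortens the vector $(a_{l-1},a_l)$ by one unit without changing its direction. The last two trees affect only $a_0,f_0,f_0'$, and leave $f_0,f_0'\le2$.

Let $\tan\phi_l=a_{l-1}/a_l$ at the moment when $f_l$ is added, and put $\phi_{\nu+1}=0$. Over one cycle, $a_l$ changes by $1-\cos\phi_l-\sin\phi_{l+1}$ for $l\ge1$. Let $Z$ be the maximum of $\norm{S_k}$ over the first $K$ cycles. By part (a), $Z/K\to0$. Averaging over these cycles gives
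\[
\operatorname{avg}\phi_l^2\le C\bigl(Z/K+\operatorname{avg}\phi_{l+1}\bigr),\qquad\text{and hence}\qquad\operatorname{avg}\phi_l\le C(Z/K)^{2^{l-\nu-1}} .
\]
By Markov's inequality, some cycle satisfies the last bound for all $l$ at once, with a larger constant. In that cycle $a_0\ge1$ when $f_1$ is added, and no $a_l$ has increased since the first tree was added. So for large $K$,
\[
1\le Z\prod_{l=1}^\nu\tan\phi_l\le CZ\,(Z/K)^{1-2^{-\nu}} .
\]
This says that $Z\ge cK^{\beta_\nu}$. Since $\beta_\nu>0$, it follows that $\limsup_k\norm{S_k}/k^{\beta_\nu}>0$, which is the assertion.
\end{proof}

\section{Concluding remarks and research directions}\label{sec:conclusion}

The nested conditions of \cite{SPM} were introduced to verify optimality. We have shown that they also determine the worst-case exponent of geodesic methods. That paper describes the convergence of randomized split proximal methods as linear \cite[Sec.~7]{SPM}. By Thm.~\ref{thm:main}(b), this cannot mean geometric decay of the error for all data. For the three trees constructed there, no finite sequence of geodesic steps ever reaches the mean.

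Several questions remain. Alg.~\ref{alg:main} does not certify when it has reached accuracy $\eps$, and it would be useful to combine it with a stopping rule. Our constants come from compactness, and we do not know how they behave as the data approach a set of greater depth. We have not tried to optimize the factor $\log^3(1/\eps)$. Finally, we do not know which exponents can occur for individual data sets, as opposed to the worst case at each depth.

\end{document}
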